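# Worst-Case Work-Conserving Allocation of Servers to Parallel Queues With Independent Random Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $L$ queues with i.i.d. Bernoulli arrivals and $K$ servers, where each queue-server link is present independently with probability $p$ in each slot. Al-Zubaidy, Lambadaris and Viniotis proposed the Most Balancing (MB) and Least Balancing (LB) policies as the two extremes among work-conserving policies. We determine how much work conservation alone guarantees, under both meanings of the term.

Suppose first that it only forbids a server to idle while connected to a waiting packet. For $K\le L$, $p\to0$ and $Kp\to\infty$, the total arrival rate up to which all such policies are stable is
$$(1+o(1))\min\big\{K,\ \max\{Kp,\ p^{-1}\ln(KLp^2)\}\big\}.$$
If $K\le L$ and $K/\ln L\to\infty$, the worst $p$ leaves only a fraction $(1+o(1))\sqrt{(\ln L)/K}$ of the capacity, and the LB policies themselves suffer this loss.

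Suppose instead that it requires serving as many packets as possible. Then, for all $L$, $K$ and $p$, at any fraction $\rho<\gamma=0.770\ldots$ of capacity, every such policy has mean backlog within a factor $1+2\gamma/(\gamma-\rho)$ of the optimum. The constant $\gamma$ is best possible for every $K$. We also show by a three-queue example that LB policies are not the worst in the stochastic order.

## 1. Introduction, Model Description and Prior Research

A multi-channel wireless downlink must decide in every slot which user receives each channel, and the usable user-channel pairs change at random. The simplest design rule is to leave no channel unused when it could carry a waiting packet. The value of any finer rule, such as balancing the queues, depends on how much this rule already guarantees.

A scheduler that obeys the rule serves at least half of the largest possible number of packets in every slot. One might therefore expect it to sustain a constant fraction of the capacity, at least when all users are statistically identical. We show that this is false and find the correct fraction.

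### 1.1 Model Description

We use the model of [1]. There are $L\ge2$ queues and $K\ge1$ servers. In slot $t$, queue $i$ is connected to a set $N_i(t)$ of servers. Each link is present with probability $p\in(0,1)$, and we write $q=1-p$. Queue $i$ receives $Z_i(t)\sim\mathrm{Bernoulli}(\alpha)$ packets, where $0<\alpha<1$. All links and arrivals are independent. The total arrival rate is $\lambda=L\alpha$.

After seeing the links, the scheduler matches servers to packets of connected queues. Several servers may serve the same queue. If $Y_i(t)$ packets leave queue $i$, the queue lengths evolve as
$$\hat{\mathbf X}(t)=\mathbf X(t)-\mathbf Y(t),\qquad \mathbf X(t+1)=\hat{\mathbf X}(t)+\mathbf Z(t).$$
Policies may be randomized and may depend on the past. With $|\mathbf x|=\sum_i x_i$, the mean backlog is
$$EQ=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T E|\mathbf X(t)|.$$
A policy is *stable* if $EQ<\infty$ from every deterministic initial state, and *unstable* otherwise. The *capacity* is
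$$C=K(1-q^L).$$
Some policy is stable if $\lambda<C$, and none is stable if $\lambda>C$ [5, Theorems 1 and 2].

### 1.2 Previous Work and Contributions

Most work on this model concerns the best policy. Tassiulas and Ephremides [2] treated one server, Ganti, Modiano and Tsitsiklis [3] a bank of servers, and Kittipiyakul and Javidi [4] two queues with many servers.

Al-Zubaidy, Lambadaris and Viniotis [1] also considered the worst policy. Their Theorem 1 states that MB policies are optimal. Their Theorem 2, whose proof is omitted, states that LB policies are the worst work-conserving policies. They suggested that LB should reduce the stability region, and they proposed a heuristic, MCSF/SCQ, to approximate it. Halabian, Lambadaris and Lung [5] observed by simulation that this heuristic loses some throughput. Neither paper bounds the loss, and we know of no later bound. Our proofs use neither theorem of [1].

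Such guarantees are classical when the links are fixed. Maximal matchings achieve full throughput in a switch with speedup two [8], and maximal scheduling in a wireless network achieves a fraction of capacity given by the interference degree [9]. Maximum-size matching can lose throughput under non-uniform traffic [10]. The examples in [9, 10] starve one queue by serving its competitors, and so do ours.

For one randomly connected server, Neely [6] bounded the delay of the Longest Connected Queue policy independently of $L$. We borrow the form of his Lyapunov function, $\sum_i x_i^2+\theta|\mathbf x|^2$. The use of one quadratic form for all non-idling policies follows Kumar and Meyn [7].

The contributions of this article are the following.

1. We find the asymptotically exact throughput guaranteed by non-idling policies when $K\le L$, $p\to0$ and $Kp\to\infty$ (Theorem 1). For $K=L=n$ and the worst $p$, it is $(1+o(1))\sqrt{n\ln n}$, while the capacity is $(1-o(1))n$ (Corollary 1).
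2. For policies that serve as many packets as possible, we prove a backlog bound that is optimal up to a factor independent of $L$, $K$ and $p$ at each fixed load below $\gamma C$. No larger constant can replace $\gamma$ (Theorem 2 and Corollary 2).
3. We disprove Theorem 2 of [1] (Proposition 1). We also show that MCSF/SCQ can sustain an unboundedly larger load than one that destabilizes the non-idling LB policies (Section 7).

Sections 2 and 3 define the policies, and Section 4 describes the basic construction. Sections 5 and 6 contain the main results. Section 7 treats the heuristics, and Section 8 gives numerical examples. The lemmas are proved in the Appendix.

## 2. Work-Conserving Policies

### 2.1 Two Meanings of Work Conservation

Section 6 of [1] identifies work conservation with non-idling, while Section 9 describes it as minimizing the number of idle servers. We treat both meanings.

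- An allocation is *non-idling* if no idle server is connected to a queue with $\hat x_i>0$. It is a maximal matching between servers and packets.
- An allocation is *maximum-service* if it maximizes $|\mathbf Y|$. It is a maximum matching between servers and packets.

A policy has one of these properties if all its allocations do. Every maximum-service policy is non-idling, and the two classes coincide for $K=1$.

For $K\le L$, let $\lambda^{NI}$ be the supremum of the rates $\lambda$ such that every non-idling policy is stable at every rate below $\lambda$.

### 2.2 A Sufficient Condition for Stability

Let $E_t$ denote expectation given everything that precedes the links of slot $t$.

**Lemma 1.** *Let $a\in(0,\infty]$ and $b\in(0,\infty)$. Suppose that a policy satisfies*
$$E_t\big[\,Y_i(t)/a+|\mathbf Y(t)|/b\,\big]\ge1\qquad\text{whenever }X_i(t)>K.$$
*Then it is stable if $\alpha/a+\lambda/b<1$.*

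## 3. The Class of LB Policies

The imbalance index of [1] is $\kappa=\sum_{0\le i<j\le L}|\hat x_i-\hat x_j|$, where $-\hat x_0$ is the number of idle servers. Let $P_k$ be the sum of the $k$ largest of $\hat x_1,\dots,\hat x_L$. Since $\hat x_0+\dots+\hat x_L=|\mathbf x|-K$, sorting gives
$$\kappa=2\sum_{k=1}^L P_k-L(|\mathbf x|-K).$$
We need one property of this index, for two allocations from the same state $\mathbf x$ and for $i,j\ge1$.

**(P)** The index strictly increases if one unit is added to $\hat x_i$. This remains true if one unit is also removed from another coordinate $\hat x_j\le\hat x_i$.

Indeed, no $P_k$ decreases, and $P_k$ increases for $k=1+\#\{l:\hat x_l>\hat x_i\}$.

An MB policy minimizes $\kappa$ in every slot. It is maximum-service, because an augmenting path would lower $\kappa$. An LB policy maximizes $\kappa$ over the work-conserving allocations. There are thus *non-idling LB policies* and *maximum-service LB policies*, according to the set over which the maximum is taken. Ties may be broken arbitrarily.

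Theorem 2 of [1] asserts that $f(\mathbf X^\pi(t))\le_{st}f(\mathbf X^{LB}(t))$ for every work-conserving $\pi$ and every $f$ in a class that includes $\max_i x_i$. This fails under both meanings.

**Proposition 1.** *Let $K=1$, $L=3$ and $\mathbf X(1)=(9,2,1)$. For all $p,\alpha\in(0,1)$, some work-conserving policy $\pi$ satisfies $E\max_iX_i^\pi(3)>E\max_iX_i^{LB}(3)$.*

*Proof.* By (P), LB serves a shortest connected nonempty queue. Let $\pi$ follow the same rule with one exception: in slot 1, if exactly queues 2 and 3 are connected, it serves queue 2. On this event LB leaves $(9,2,0)$ and $\pi$ leaves $(9,1,1)$.

In slot 2, queue 1 is served exactly when it is the only connected nonempty queue. This has conditional probability $pq(1-\alpha p)$ under LB, and the smaller probability $pq^2$ under $\pi$. Queue 1 is still the longest at time 3, which proves the claim. ∎

A guarantee for all work-conserving policies therefore cannot be obtained from that theorem, and we prove ours directly.

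## 4. Blocking a Queue

A non-idling policy can starve queue 1 by giving its servers to other queues. Call queue $j\ne1$ *fresh* in slot $t\ge2$ if $Z_j(t-1)=1$. A fresh queue is nonempty under every policy.

Let $\Delta(t)$ be the number of servers of $N_1(t)$ left unmatched by a maximum matching between $N_1(t)$ and the fresh queues. The variables $\Delta(t)$ are i.i.d. and do not depend on the policy.

The *blocking policy* first uses such a matching and then extends it to a non-idling allocation. It satisfies $Y_1(t)\le\Delta(t)$. Hence
$$E\Delta<\alpha\quad\Longrightarrow\quad EX_1(t)\text{ grows linearly under the blocking policy.}\tag{1}$$

To block queue 1, about $\lambda$ fresh queues must cover about $Kp$ servers. In addition, the mean number $Kp\,e^{-\lambda p}$ of these servers that see no fresh queue must be below $\alpha$. These two requirements suggest the threshold
$$\Lambda=\max\Big\{Kp,\ \frac{\ln D}{p}\Big\},\qquad\text{where } D=KLp^2.$$

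We say that a statement holds *in the many-server regime* if it holds whenever $K\le L$, $p\le\delta$ and $Kp\ge1/\delta$, for some $\delta>0$ depending only on the fixed $\varepsilon$ in the statement. In this regime $D\ge(Kp)^2$ is large.

**Lemma 2.** *(a) For all parameters,*
$$E\Delta\le\frac qp\Big[\Big(1+\frac{p^2}q\Big)^K-1\Big](1-\alpha p)^{L-1}.$$
*(b) Fix $\varepsilon\in(0,1)$. In the many-server regime, $\lambda\ge(1+\varepsilon)\Lambda$ implies $E\Delta\le\alpha/2$.*

A non-idling LB policy blocks any queue that is far enough ahead of the others.

**Lemma 3.** *Let $t\ge2$ and suppose that $X_1(t)>X_j(t)+K$ for all $j\neq1$. Then every non-idling LB policy has $Y_1(t)\le\Delta(t)$.*

## 5. Guaranteed Throughput of Non-Idling Policies

### 5.1 Service That a Non-Idling Policy Cannot Avoid

**Lemma 4.** *Suppose that $n$ queues are nonempty in slot $t$. Every non-idling policy satisfies the following.*

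*(a) If $X_i(t)>K$, then $E_t|\mathbf Y|\ge Kp$ and $E_tY_i\ge Kp\,q^{n-1}$.*

*(b) $E_t|\mathbf Y|\ge K(1-q^n)/(2+2Kp)$.*

*(c) Fix $\eta\in(0,1)$. If $Kp$ exceeds a constant depending only on $\eta$, then $E_t|\mathbf Y|\ge(1-2\eta)m$ for every integer $m$ with $1/p\le m\le\min\{n,K\}$.*

### 5.2 The Main Result

**Theorem 1.** *(a) For all $L$, $K$ and $p$, every non-idling policy is stable if $\lambda<\max\{Kp,\ C/(3+2Kp)\}$.*

*Now fix $\varepsilon\in(0,1)$. The following hold in the many-server regime.*

*(b) Every non-idling policy is stable if $\lambda\le(1-\varepsilon)\min\{K,\Lambda\}$.*

*(c) The blocking policy is unstable if $\lambda\ge(1+\varepsilon)\Lambda$.*

*(d) Every non-idling LB policy is unstable if $(1+\varepsilon)\Lambda\le\lambda\le(2-\varepsilon)Kp$.*

*In particular, $\lambda^{NI}=(1+o(1))\min\{K,\Lambda\}$ as $p\to0$ and $Kp\to\infty$, uniformly in $L\ge K$.*

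*Proof.* (a) Lemma 4(a) allows $a=\infty$ and $b=Kp$ in Lemma 1, which gives stability for $\lambda<Kp$. Since $q^{n-1}+(1-q^n)\ge1$, Lemma 4(a,b) also allows $a=Kp$ and $b=K/(2+2Kp)$. As $C\le\min\{K,KLp\}$, this choice gives $\alpha/a+\lambda/b\le(3+2Kp)\lambda/C$.

(b) Put $\mu=\min\{K,(\ln D)/p\}$, so that $\min\{K,\Lambda\}=\max\{Kp,\mu\}$. By (a), we may assume $\lambda\le(1-\varepsilon)\mu$. Let $m=\lceil(1-\varepsilon/2)\mu\rceil$. Since $\mu p$ is large, $1/p\le m\le K$.

Consider a queue with $X_i(t)>K$. If at most $m$ queues are nonempty, then for small $p$ Lemma 4(a) gives
$$E_tY_i\ge Kp\,q^{m-1}\ge Kp\,D^{-1+\varepsilon/4}=:a.$$
Otherwise, Lemma 4(c) with $\eta=\varepsilon/8$ gives
$$E_t|\mathbf Y|\ge(1-3\varepsilon/4)\mu=:b.$$
The hypothesis of Lemma 1 holds in both cases. Moreover, $\lambda/b\le1-\varepsilon/4$ and $\alpha\le(\ln D)/(Lp)=Kp(\ln D)/D$. Thus $\alpha/a\le D^{-\varepsilon/4}\ln D<\varepsilon/4$, and the policy is stable.

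(c) This follows from (1) and Lemma 2(b).

(d) Start from $\mathbf X(1)=(h,0,\dots,0)$. Let $S(t)=\sum_{j\ge2}X_j(t)$, and let $\tau$ be the first $t\ge2$ with $X_1(t)\le S(t)+K$. For $2\le t<\tau$, Lemma 3 gives
$$X_1(t+1)-X_1(t)\ge Z_1(t)-\Delta(t).\tag{2}$$

Let $j(t)$ be the first longest queue among $2,\dots,L$, and put $U(t)=|N_1(t)\cup N_{j(t)}(t)|$. The index $j(t)$ is determined before the links of slot $t$, so the $U(t)$ are i.i.d. $\mathrm{Bin}(K,2p-p^2)$.

If $2\le t<\tau$ and $S(t)>LK$, then queues $1$ and $j(t)$ both exceed $K$. All $U(t)$ of their servers are then busy, so
$$S(t+1)-S(t)\le|\mathbf Z(t)|-U(t)+\Delta(t).\tag{3}$$
By Lemma 2(b), the right side of (2) has mean at least $\alpha/2$. The right side of (3) has mean at most $1-(\varepsilon-p)Kp\le0$.

Each of the sequences $Z_1(t)$, $|\mathbf Z(t)|$, $U(t)$ and $\Delta(t)$ is i.i.d., with a law that does not depend on $h$. By the strong law of large numbers, there is a constant $c$ independent of $h$ with the following property. With probability at least $1/2$, all four partial sums up to time $t$ lie within $c+\alpha t/40$ of their means, for all $t$.

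On this event, sum (2) from time 2. Sum (3) over the slots after the last time at which $S\le LK$, noting that $S\le LK+L$ at the first of these slots. For all finite $t$ with $2\le t\le\tau$ we obtain
$$X_1(t)\ge h-c'+0.45\,\alpha t,\qquad S(t)\le c'+0.15\,\alpha t,$$
where $c'$ does not depend on $h$. If $h>2c'+K$, these inequalities force $\tau=\infty$. Then $X_1$ grows linearly with probability at least $1/2$.

The last assertion of the theorem follows from (b), (c) and $\lambda^{NI}\le C\le K$. ∎

**Corollary 1.** *Let $K\le L$ and $K/\ln L\to\infty$, and put $p_*=\sqrt{(\ln L)/K}$. Then*
$$\inf_{0<p<1}\frac{\lambda^{NI}}{C}=(1+o(1))\sqrt{\frac{\ln L}{K}}.$$
*At $p=p_*$ the capacity is $(1-o(1))K$. Yet for each fixed $\varepsilon\in(0,1)$, every non-idling LB policy is eventually unstable at $\lambda=(1+\varepsilon)\sqrt{K\ln L}$.*

*Proof.* At $p_*$ we have $D=L\ln L$, so $\Lambda\sim Kp_*=\sqrt{K\ln L}$. Also $Lp_*\to\infty$, so $C\sim K$. Theorem 1(d), applied with a smaller $\varepsilon$, gives the last assertion and the upper bound.

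For the lower bound, fix $\varepsilon$ and take $\delta<1/e$ as in Theorem 1. There are three ranges of $p$.

- If $p\ge p_*$, part (a) gives $\lambda^{NI}/C\ge p\ge p_*$.
- If $Kp<1/\delta$, part (a) gives $\lambda^{NI}/C\ge1/(3+2/\delta)$, which eventually exceeds $p_*$.
- In the remaining range $\ln D>2$, so $(\ln D)/p$ decreases in $p$. It is therefore at least $(\ln L)/p_*=Kp_*$, and part (b) gives $\lambda^{NI}/C\ge(1-\varepsilon)p_*$. ∎

## 6. The Maximum-Service Policies

Blocking sends packets to the servers of queue 1 even when they could use idle servers. A maximum-service policy cannot do this while queue 1 has waiting packets. The next lemma turns that restriction into a drift bound for
$$V(\mathbf x)=q\sum_ix_i^2+p|\mathbf x|^2.$$

**Lemma 5.** *Every maximum-service policy satisfies*
$$E_tV(\hat{\mathbf X}(t))-V(\mathbf X(t))\le-2Kp\,E_t|\hat{\mathbf X}(t)|+(1+Kp)\,E_t|\mathbf Y(t)|.$$

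Define
$$\lambda_0=\frac{KLp}{1+(L-1)p}.$$
The mean arrival rates satisfy $q\alpha+p\lambda=Kp\,\lambda/\lambda_0$.

**Theorem 2.** *The following hold for all $L$, $K$ and $p$.*

*(a) If $\lambda=(1-\varepsilon)\lambda_0$ with $\varepsilon\in(0,1)$, every maximum-service policy has*
$$EQ\le\lambda\Big(1+\frac{1+Kp}{\varepsilon Kp}\Big).$$

*(b) Every policy has $EQ\ge\lambda\max\{1,1/(Kp)\}$.*

*(c) Put $\zeta=(K-1)p+\binom K2Lp^2$. If $\lambda>(1+\zeta)\lambda_0$, every LB policy of either kind is unstable.*

For $K=1$ we have $\zeta=0$, so $\lambda_0$ is the exact guaranteed throughput.

*Proof.* (a) We have $E|\mathbf Z|^2\le\lambda+\lambda^2$ and $\lambda\le K$. Hence
$$EV(\hat{\mathbf x}+\mathbf Z)-V(\hat{\mathbf x})\le2(q\alpha+p\lambda)|\hat{\mathbf x}|+\lambda+p\lambda^2\le2(1-\varepsilon)Kp|\hat{\mathbf x}|+(1+Kp)\lambda.$$
Add this to Lemma 5 and sum over $t\le T$. Since $\sum_{t\le T}E|\mathbf Y(t)|\le|\mathbf X(1)|+\lambda T$, we get
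$$2\varepsilon Kp\sum_{t\le T}E|\hat{\mathbf X}(t)|\le2(1+Kp)\lambda T+O(1).$$
Finally, $E|\mathbf X(t+1)|=E|\hat{\mathbf X}(t)|+\lambda$.

(b) We may assume $EQ<\infty$. Then $\liminf E|\mathbf X(T)|/T=0$, so the average departure rate tends to $\lambda$ along a subsequence. The claim follows from $E_t|\mathbf Y(t)|\le\min\{1,Kp\}|\mathbf X(t)|$.

(c) Let $\Psi(\mathbf x)=q\max_ix_i+p|\mathbf x|$. Suppose that $n\ge1$ queues are nonempty, and fix a longest queue $i$. Let $\mathcal E$ be the event that no queue is connected to two servers.

On $\mathcal E$, non-idling and maximum-service allocations coincide. By (P), LB gives each server to a shortest connected nonempty queue. If queue $i$ is served by a server that is also connected to another nonempty queue, that queue is equally long and is not served. So the maximum can fall only if some server has $i$ as its sole connected nonempty queue, and then it falls by at most one.

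Outside $\mathcal E$, the maximum falls by at most $|N_i|$. A union bound gives $P(\mathcal E^c\mid k\in N_i)\le\zeta$ for each server $k$. The expected fall of the maximum is therefore at most $Kp\,q^{n-1}+Kp\,\zeta$.

Also $E_t|\mathbf Y|\le K(1-q^n)$. Service thus lowers $\Psi$ in expectation by at most
$$Kp\,q^n+Kp\,\zeta+Kp(1-q^n)=Kp(1+\zeta).$$
This bound is trivial when $n=0$. Arrivals raise $\Psi$ in expectation by at least $q\alpha+p\lambda=Kp\,\lambda/\lambda_0$, which is larger. Hence $E\Psi(\mathbf X(t))$ grows linearly. ∎

Let
$$\gamma=\min_{c>0}\frac{c}{(1+c)(1-e^{-c})}=0.770\ldots$$
The minimum is attained at the positive root $c_*=1.793\ldots$ of $e^c=1+c+c^2$.

**Corollary 2.** *Let $\lambda=\rho C$.*

*(a) If $\rho<\gamma$, then for all $L$, $K$ and $p$, the mean backlog of every maximum-service policy is at most $1+2\gamma/(\gamma-\rho)$ times that of any other policy, including MB.*

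*(b) If $\gamma<\rho<1$, then for every $K$ there are $L$ and $p$ for which every maximum-service LB policy is unstable.*

*Proof.* (a) With $c=Lp/q$ we have $\lambda_0=Kc/(1+c)$ and $q^L\ge e^{-c}$. So $\lambda_0\ge\gamma C$, and $\varepsilon=1-\lambda/\lambda_0\ge1-\rho/\gamma$. The bounds in Theorem 2(a,b) have ratio at most $1+2/\varepsilon$.

(b) Take $p=c_*/L$ and let $L\to\infty$. Then $\zeta\to0$ and $\lambda_0/C\to\gamma$, so Theorem 2(c) applies. ∎

## 7. The Sequential Heuristics

The *degree* of a server is the number of queues connected to it, empty or not. Call a policy *degree-ordered* if it works as follows. It orders the servers using only their degrees and indices. It then gives each server in turn to a connected queue with an unassigned packet, if there is one. This choice may not depend on the links of later servers except through their degrees.

The heuristics LCSF/LCQ, MCSF/LCQ, LCSF/SCQ and MCSF/SCQ of [1] are degree-ordered when ties are broken by index. They take the least or the most connected server first and serve the longest or the shortest connected queue.

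**Proposition 2.** *For each integer $d\ge1$, every degree-ordered policy is stable if*
$$\lambda<\frac{d}{d+1}\,K\,P\big(\mathrm{Bin}(L,p)\ge d\big).$$
*In particular, it is stable for $\lambda<C/2$. As $Lp\to\infty$, it is stable up to $(1-o(1))K$.*

*Proof.* Let $X_i(t)>K$. Condition on all degrees and on the links and assignments of the servers already handled. The next server, of degree $e\ge d$ say, is connected to a uniformly random set of $e$ queues.

Suppose that $z$ queues have no unassigned packet. Queue $i$ is not among them. The server idles with probability $\binom ze/\binom Le$, and it serves $i$ with probability at least $\binom z{e-1}/\binom Le$. Since $\binom ze\le\frac Ld\binom z{e-1}$,
$$\frac Ld\,P(\text{it serves }i)+P(\text{it is busy})\ge1.$$
Sum over the servers of degree at least $d$. Lemma 1 then applies with $b=K\,P(\mathrm{Bin}(L,p)\ge d)$ and $a=bd/L$. For the last two claims take $d=1$ and $d=\lceil Lp/2\rceil$. ∎

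In the systems of Corollary 1 with $p=p_*$, MCSF/SCQ is therefore stable up to $(1-o(1))K$, while the non-idling LB policies are unstable at a rate $o(K)$.

## 8. Numerical Examples and Final Remarks

The loss is visible at moderate sizes. The table lists arrival rates per queue, computed from Theorem 2(a) and Lemma 2(a). The first row is a system simulated in [1].

| $K=L$ | $p$ | Capacity $C/L$ | All maximum-service policies stable for $\alpha$ below | Blocking policy unstable at $\alpha$ | Bound on $E\Delta$ at that $\alpha$ |
|---|---|---|---|---|---|
| 16 | 0.20 | 0.97 | 0.80 | 0.64 | 0.61 |
| 1000 | 0.08 | 1.00 | 0.98 | 0.15 | 0.07 |

The simulations in [1] suggest that the choice of policy matters more as $p$ decreases. The worst-case throughput does not follow this trend. In the setting of Corollary 1, the guaranteed fraction of capacity is bounded below both for constant $p$ and for $p=O(1/K)$, and it tends to zero at $p_*$.

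Three questions remain open.

1. We have proved the many-server instability of the non-idling LB policies only for the rates in Theorem 1(d). Elsewhere the sharp threshold comes from the blocking policy.
2. For $K\ge2$ and bounded $Kp$, we have in general determined $\lambda^{NI}$ only up to a constant factor.
3. Proposition 1 uses the cost $\max_ix_i$. It does not decide whether LB is the worst policy for the total backlog.

## 9. Conclusion

The two meanings of work conservation differ by at most a factor of two in the service of one slot, but their throughput guarantees can differ by an unbounded factor. With $n$ queues, $n$ servers and the worst link probability, non-idling guarantees only a fraction $(1+o(1))\sqrt{(\ln n)/n}$ of the capacity. Maximum service always guarantees the fraction $\gamma=0.770\ldots$. At any fixed load below that fraction, balancing improves the mean backlog of a maximum-service policy by at most a constant factor, and at any fixed load between it and capacity the improvement can be infinite.

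## Appendix

### A. Proof of Lemma 1

Let $\Phi(\mathbf x)=\frac1{2a}\sum_ix_i^2+\frac1{2b}|\mathbf x|^2$. Arrivals and departures are bounded, so for some constant $B$,
$$E_t\Phi(\mathbf X(t+1))-\Phi(\mathbf X(t))\le B+\sum_iX_i(t)\Big(\frac\alpha a+\frac\lambda b-E_t\Big[\frac{Y_i}a+\frac{|\mathbf Y|}b\Big]\Big).$$
Use the hypothesis for the queues with $X_i(t)>K$, and drop the expectation for the others. The right side is then at most
$$B+LK-(1-\alpha/a-\lambda/b)|\mathbf X(t)|.$$
Summing over $t$ gives $EQ<\infty$. ∎

### B. Proof of Lemma 2

Let $F$ be the set of fresh queues. The sets $F$ and $N_1$ and the links of queues $2,\dots,L$ are independent.

(a) Match the servers of $N_1$ greedily to distinct fresh queues. After $j$ servers, at least $|F|-j$ fresh queues are unused. The next server therefore fails with probability at most $q^{|F|-j}$, and
$$E\Delta\le Eq^{|F|}\cdot E\sum_{j=0}^{|N_1|-1}q^{-j}=(1-\alpha p)^{L-1}\,\frac qp\big(Eq^{-|N_1|}-1\big).$$
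Finally, $Eq^{-|N_1|}=(q+p/q)^K=(1+p^2/q)^K$.

(b) Since $E\Delta$ is nonincreasing in $\alpha$, we may take $\lambda=(1+\varepsilon)\Lambda$. Then $\alpha\ge Kp(\ln D)/D$, so it suffices to show that $E\Delta=o(Kp/D)$. Put $\eta=\varepsilon/10$ and
$$n=\lceil(1-\eta)\lambda\rceil,\qquad m=\big\lceil(1+\eta)Kp+(2/\eta)\ln D\big\rceil,\qquad w=np.$$
We have $\ln D\le p\Lambda$, $p$ is small, and $Kp$ and $D$ are large. Therefore
$$m\le(1+2\eta)\Lambda\le(1-\eta)n,\qquad m\le Kp\ln D,\qquad(1-2\eta)w\ge(1+4\eta)\ln D.\tag{4}$$

Chernoff bounds give
$$E(|N_1|-m)^+\le\eta^{-1}e^{Kp(e^\eta-1)-\eta m}\le\eta^{-1}D^{-2},\qquad P(|F|<n)\le e^{-\eta^2\lambda/4}\le D^{-2}.$$
The number of unmatched servers does not increase when a queue is added. It increases by zero or one when a server is added. Hence
$$E\Delta\le\Delta_{m,n}+(\eta^{-1}+Kp)D^{-2},$$
where $\Delta_{m,n}$ is the mean number of unmatched servers with exactly $m$ servers and $n$ queues.

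We bound $\Delta_{m,n}$ by counting violations of Hall's condition, following Erdős and Rényi [11]. By the defect form of Hall's theorem, the number of unmatched servers is $\max_A(|A|-|\Gamma(A)|)$, where $\Gamma(A)$ is the set of queues connected to the server set $A$. For $|A|=s$, using $1-q^s\le sp$ and $w\ge1$,
$$P(|\Gamma(A)|<s)\le\sum_{j<s}\frac{(ws)^j}{j!}\,e^{-ps(n-s)}\le\big(e\,w\,e^{-p(n-s)}\big)^s.$$
It follows that
$$\Delta_{m,n}\le\sum_{s=1}^ms\binom ms\big(e\,w\,e^{-p(n-s)}\big)^s.$$

For $s\le\eta n$, use $s\binom ms\le m^s$. By (4), the $s$-th term is at most $\beta^s$, where
$$\beta=m\,e^{-(1-2\eta)w}\le Kp(\ln D)D^{-1-4\eta}=o(Kp/D).$$
In particular $\beta\le1/2$, so these terms sum to $o(Kp/D)$.

For $\eta n<s\le m$, use $s\binom ms\le(2e/\eta)^s$ and $n-s\ge\eta n$. The $s$-th term is at most $(2e^2\eta^{-1}w\,e^{-\eta w})^s\le e^{-\eta ws/2}$. These terms sum to at most $2e^{-\eta^2nw/2}\le D^{-2}$, because $w\ge\ln D$ and $n$ is large.

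Every contribution is $o(Kp/D)$, as required. ∎

### C. Proof of Lemma 3

Queue 1 cannot be emptied, so every server of $N_1$ is busy. Those not serving queue 1 form a matching of size $|N_1|-Y_1$ between $N_1$ and the packets of the other queues.

Suppose that $Y_1>\Delta$. Each fresh queue holds a packet, so this matching is not maximum and has an augmenting path. The path starts at a server now serving queue 1. It ends at a packet $\xi$ of another queue that no server of $N_1$ is serving. Switch the assignments along the path and return one packet to queue 1. There are two cases.

1. The packet $\xi$ was unserved. Then the set of busy servers is unchanged, and the queue of $\xi$ loses one more packet.
2. The packet $\xi$ was served by a server $k\notin N_1$. Then $k$ is released. Give it to a connected queue with a waiting packet if there is one, and otherwise leave it idle. That queue cannot be queue 1.

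In both cases the set of queues with waiting packets has not grown, so the new allocation is non-idling. The coordinate $\hat x_1$ has risen by one, and at most one other coordinate has fallen by one. Before the change, $\hat x_1\ge X_1-K>\hat x_j$ for all $j\ne1$. By (P), $\kappa$ has strictly increased, which contradicts the definition of LB. ∎

### D. Proof of Lemma 4

(a) Queue $i$ cannot be emptied, so all servers of $N_i$ are busy. Those connected to no other nonempty queue must serve $i$.

(b) Match the $n$ nonempty queues greedily to distinct servers, and put $\theta=(1-q^K)/K\le p$. If $r$ servers are free, the next queue finds one with probability $1-q^r\ge\theta r$, by concavity in $r$. The expected size of the matching is therefore at least
$$K\big(1-(1-\theta)^n\big)\ge\frac{K\theta}{p}(1-q^n)\ge\frac{K(1-q^n)}{1+Kp}.$$
The first inequality uses the concavity of $s\mapsto1-(1-s)^n$, and the second uses $q^K\le1/(1+Kp)$. A maximal matching has at least half the size of any matching.

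(c) Fix $m$ nonempty queues and let $k=\lfloor(1-\eta)m\rfloor$. Suppose that some non-idling allocation has $|\mathbf Y|\le k$. Then some $m-k$ of these queues are unserved and some $K-k$ servers are idle. None of the $(m-k)(K-k)\ge\eta^2mK$ links between them is present.

Since $\binom Kk\le(eK/m)^m\le(eKp)^m$, this event has probability at most
$$2^m\binom Kke^{-\eta^2mKp}\le\big(2eKp\,e^{-\eta^2Kp}\big)^m\le\eta$$
for large $Kp$. Hence $E_t|\mathbf Y|\ge(1-\eta)^2m$. ∎

### E. Proof of Lemma 5

Write $\mathbf x=\mathbf X(t)$. For each $i$, choose a maximum-service allocation for the system without queue $i$, without looking at $N_i$. Let $R_i$ be its number of idle servers, and let $B_i$ be the number of these that lie in $N_i$. Given the links of the other queues, $B_i\sim\mathrm{Bin}(R_i,p)$. Put $W_i=\min\{x_i,B_i\}$.

The chosen allocation can be extended by $W_i$ packets of queue $i$. No allocation serves more than $K-R_i$ packets of the other queues. So every maximum-service allocation of the full system satisfies
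$$|\mathbf Y|\ge K-R_i+W_i,\qquad Y_i\ge W_i.\tag{5}$$

We expand $V(\hat{\mathbf x})$ using three bounds:
$$\hat x_i^2\le(x_i-W_i)^2,\qquad|\mathbf x||\mathbf Y|\ge\sum_ix_i(K-R_i+W_i),\qquad|\mathbf Y|^2\le K|\mathbf Y|.$$
Since $p+q=1$, the result is
$$V(\hat{\mathbf x})-V(\mathbf x)\le-2Kp|\mathbf x|+Kp|\mathbf Y|+\sum_i\big[2x_i(pR_i-W_i)+W_i^2\big].\tag{6}$$

In expectation we may replace $pR_i$ by $B_i$. Moreover, $x_i(B_i-W_i)=W_i(B_i-W_i)$ and $W_i^2\ge W_i$. The $i$-th bracket in (6) therefore has mean at most $E_t[W_i+2W_i(B_i-1)]$.

For $b\ge1$ we have $(b-1)\min\{x_i,b\}\le b\min\{x_i,b-1\}$. Condition on $R_i=r\ge1$, and let $B'\sim\mathrm{Bin}(r-1,p)$. The binomial identity $E[B_i\,g(B_i)]=rp\,Eg(B'+1)$ gives
$$E[W_i(B_i-1)]\le rp\,E\min\{x_i,B'\}\le Kp\,EW_i.$$
If $r=0$, then $W_i=0$. So the $i$-th bracket has mean at most $(1+2Kp)E_tW_i$.

By (5), $\sum_iW_i\le|\mathbf Y|$. Taking expectations in (6) yields
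$$E_tV(\hat{\mathbf x})-V(\mathbf x)\le-2Kp|\mathbf x|+(1+3Kp)E_t|\mathbf Y|.$$
Substituting $|\mathbf x|=|\hat{\mathbf x}|+|\mathbf Y|$ completes the proof. ∎
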